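# A Universal Split-and-Merge Approach for Bayesian Variable Selection with Independent Blocks of Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one Bayesian split-and-merge procedure can imitate every communication-limited method of variable selection on distributed predictors. The predictors form mutually independent blocks held by different machines. The prior, the likelihood and the law of each block are known and otherwise arbitrary. The procedure repeats two steps: (i) each machine draws models from its exact local posterior and broadcasts them with their predictors, and (ii) all machines condition on what was broadcast.

We prove that any protocol with $R$ rounds and fixed-length messages totalling $C$ bits can be simulated, within total variation distance $\eta$, from $R$ rounds of this procedure. On average the procedure broadcasts at most $128kR^3C/\eta^2$ predictors, where $k$ bounds the expected model size. The bound does not otherwise involve the sample size, the dimension or the number of machines. Hence, whenever some such protocol selects the true model consistently, Bayesian split-and-merge does so with the same sample size and the same number of rounds.

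We also give a frequentist version for finite parameter sets and a version for unrestricted interaction on discrete data. For independent predictors, we bound the screening power of every protocol by the local marginal inclusion probabilities. The results concern communication and accuracy, not computing time.

## 1. The Problem

Consider a regression with response $y$ and design matrix $X=(x_1,\dots,x_P)$, where $P$ may be far larger than the sample size $n$. An unknown parameter $\theta$ specifies the true model $S\subset\{1,\dots,P\}$ and the law of $y$ given $X_S$. The leading example is

$$y=X_S\beta_S+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),\qquad \theta=(S,\beta_S,\sigma).\tag{1}$$

The predictors are split into blocks $X_1,\dots,X_K$. Machine $m$ sees $y$ and $X_m$. Let $S_m$ be the part of $S$ in block $m$.

An **$(R,C)$-protocol** has $R$ rounds. In each round, every machine broadcasts a binary message computed from its own data and the earlier messages. The message lengths are fixed in advance and may be zero. Machine $m$ sends $C_m$ bits in all, and $C=\sum_m C_m\ge1$. The decision is computed from $y$ and the transcript $\Pi$ of all messages. Randomization and unlimited local computation are allowed.

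Liang (2014) and Song and Liang (2015) proposed the split-and-merge (SaM) approach. Each machine forwards the predictors with large marginal inclusion probability, and a second Bayesian selection is made among them. They studied its consistency and argued that it screens better than marginal methods.

A machine could also send residuals, gradients, sketches or hashes. This raises two questions:

- Can some other kind of message do much better than predictors chosen by a local posterior?
- Must the communication scheme be redesigned for each prior and likelihood?

For independent blocks, Theorem 1 answers both in the negative, up to the factors given in Section 10. It requires one to sample from the local posterior rather than threshold it.

## 2. Existing Approaches

Methods for distributed predictors come with guarantees for particular models:

- Sure independence screening and its iterated form (Fan and Lv, 2008)
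- Decorrelation before splitting (Wang, Dunson and Leng, 2016)
- Distributed greedy selection (Khanna et al., 2017; Huang and Tsay, 2023)

Limits on all protocols have also been obtained model by model:

- For split observations, see Zhang et al. (2013) and Braverman et al. (2016).
- For split predictors, see Tan and Han (2026) and arXiv:2612.12417. Auddy, Cai and Chakraborty (2026) treat privacy constraints.

Three other lines of work are close in spirit:

- Parallel Monte Carlo methods merge draws from subset posteriors (Neiswanger, Wang and Xing, 2014; Scott et al., 2016). Their target is the full-data posterior.
- Agents who exchange beliefs soon agree (Aaronson, 2005). Under suitable conditions they then pool their information (Kong and Schoenebeck, 2023; Frongillo, Neyman and Waggoner, 2023). Here a complete local belief can be as long as the block itself, and cheap pooling can be impossible. Our benchmark is therefore the best protocol with a given budget.
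- Canonical algorithms are known for one-way communication under product distributions (Kremer, Nisan and Ron, 1999) and for turnstile streams (Li, Nguyen and Woodruff, 2014).

We know of no earlier result showing that posterior sampling simulates arbitrary interactive protocols round for round.

Two ingredients of the proofs are borrowed. Lemma 1 uses the entropy telescoping behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Comparing a protocol with versions in which only one machine has real data comes from cut-and-paste arguments (Bar-Yossef et al., 2004; Braverman et al., 2016).

## 3. Assumptions

Fix a prior on $\theta$. All random elements take values in standard Borel spaces, and their joint law is known to the machines.

**(A₁)** The blocks $X_1,\dots,X_K$ and the parameter $\theta$ are mutually independent. Given $(\theta,X)$, the law of $y$ depends on $X$ only through $X_S$.

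Dependence within a block is unrestricted. The likelihood may be linear, generalized linear or contain arbitrary interactions. No moment, eigenvalue or signal strength condition is imposed.

The simulation theorems need only the following weaker property.

**(A₂)** There is a hidden state $Z$, which includes $\theta$, and there are functions $Z_1,\dots,Z_K$ of $Z$ such that the following holds. Given $(y,Z)$, the blocks are independent, and the law of $X_m$ depends only on $(y,Z_m)$.

- Under (A₁), take $Z=(\theta,X_S)$ and $Z_m=(S_m,X_{S_m})$. We always make this choice under (A₁).
- If the blocks are independent only given latent factors, add the factors to $Z$ and to every $Z_m$. This covers the equicorrelated designs simulated by Liang (2014), for any split.
- If independent observations are split instead of predictors, omit $y$ and take $Z_m=Z=\theta$.

Let $W_0$ consist of $y$ and all random seeds of the protocol under study. The seeds are independent of the data and change no posterior. Given $W_0$, we may treat the protocol as deterministic.

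We write $d(\cdot,\cdot)$ for the total variation distance between laws. Entropy and mutual information are in nats unless stated otherwise.

## 4. Posterior-Sampling Split-and-Merge (PSaM) Approach

The procedure PSaM$(R,T)$ has two integer parameters. For $t=1,\dots,R$, it does the following.

1. A public batch size $\tau_t$ is drawn uniformly from $\{0,\dots,T-1\}$.
2. **Split stage.** Machine $m$ makes $\tau_t$ independent draws from the local posterior $\mathcal L(Z_m\mid X_m,W_{t-1})$ and broadcasts their list $D_{m,t}$.
3. **Merge stage.** The public record becomes $W_t=(W_{t-1},\tau_t,D_{1,t},\dots,D_{K,t})$.

Final inference uses the posterior given $W_R$.

Under (A₁), a draw is a subset of the machine's predictors together with their columns. Its marginal law is that of $Z_m$. The expected number of predictors broadcast, counted with repetition, is therefore

$$R\,\frac{T-1}{2}\sum_mE|S_m|=\frac{R(T-1)}2\,E|S|.\tag{2}$$

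### PSaM versus SaM

- In model (1) with independent standard normal entries, $y$ given $(X_m,\theta)$ is normal with mean $X_{S_m}\beta_{S_m}$ and covariance $(\sigma^2+\|\beta_{S\setminus S_m}\|^2)I_n$. The first local posterior is then an ordinary subset posterior with an inflated error variance, as in SaM.
- SaM thresholds inclusion probabilities, whereas PSaM forwards sampled models. Example I shows that the difference matters.
- PSaM can be iterated, and its later posteriors account for how the broadcast predictors were selected.

## 5. Properties of the Local Posterior

The first lemma gives the basic mechanism. A posterior draw is exchangeable with the truth, and a short message cannot add much information about each of many successive draws.

**Lemma 1** [Draws replace messages]. Let $(A,B)$ be a random pair. Given $(A,B)$, let $B^1,B^2,\dots$ be independent draws from $\mathcal L(B\mid A)$. Let $M$ be a function of $A$ with at most $2^c$ values. If $\tau$ is independent and uniform on $\{0,\dots,T-1\}$, then

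$$I(M;B\mid\tau,B^1,\dots,B^\tau)\le \frac{c\log2}{T}.$$

*Proof.* The vectors $(A,B,B^1,\dots,B^j)$ and $(A,B^{j+1},B^1,\dots,B^j)$ have the same law. The left side therefore equals

$$\frac1T\sum_{j=0}^{T-1}\big\{H(M\mid B^1,\dots,B^j)-H(M\mid B^1,\dots,B^{j+1})\big\}\le\frac{H(M)}T.\qquad\square$$

Put $V_{m,0}=W_0$ and $V_{m,t}=(W_{t-1},\tau_t,D_{m,t})$ for $t\ge1$.

**Lemma 2** [Independence is preserved]. Assume (A₂). Given $(W_t,Z)$, the blocks are independent, and

$$\mathcal L(X_m\mid W_t,Z)=\mathcal L(X_m\mid V_{m,t},Z_m).$$

*Proof.* For $t=0$ this is (A₂). Suppose it holds for $t-1$. Each $D_{m,t}$ is generated from $(X_m,W_{t-1},\tau_t)$ with fresh randomness. Given $(W_{t-1},\tau_t,Z)$, the pairs $(X_m,D_{m,t})$ are thus independent, and the law of the $m$th pair depends only on $(W_{t-1},\tau_t,Z_m)$. Conditioning on all the $D_{m,t}$ conditions each factor separately. $\square$

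The last lemma compares two laws through their accumulated Kullback–Leibler divergence. Let $\varphi(r)=\log r+1/r-1\ge0$. This function decreases on $(0,1]$ and increases on $[1,\infty)$. Also $\varphi(1/2)>0.3$ and $\varphi(2)>1/6$.

**Lemma 3** [Stopping]. Let $p\ll\tilde p$ be laws of a finite sequence with finitely many values, and let $p_s,\tilde p_s$ be their conditional laws at step $s$. For $\Pi\sim p$, put

$$r=\frac{p(\Pi)}{\tilde p(\Pi)},\qquad \kappa=\sum_s\mathrm{KL}\big\{p_s(\cdot\mid\Pi_{<s})\,\big\|\,\tilde p_s(\cdot\mid\Pi_{<s})\big\}.$$

Then $E[\varphi(r);\kappa\le h]\le E\min(\kappa,h)$ for every $h>0$. Moreover, $d(p,\tilde p)\le u+\sqrt{u/2}$, where $u=E\min(\kappa,1)$.

*Proof.* The partial sum of $\kappa$ through step $s$ depends only on $\Pi_{<s}$. Define a law $p'$ that uses $\tilde p_s$ while this partial sum is at most $h$, and uses $p_s$ afterwards. The chain rule gives $\mathrm{KL}(p\|p')\le E\min(\kappa,h)$. On $\{\kappa\le h\}$ we have $p'(\Pi)=\tilde p(\Pi)$. Since $E[p'(\Pi)/p(\Pi)]\le1$,

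$$E[\varphi(r);\kappa\le h]\le E\,\varphi\{p(\Pi)/p'(\Pi)\}\le\mathrm{KL}(p\|p').$$

Now take $h=1$. Then $d(p,\tilde p)=E(1-1/r)_+\le \Pr(\kappa>1)+d(p,p')$. The first term is at most $u$. By Pinsker's inequality, the second is at most $\sqrt{u/2}$. $\square$

## 6. Optimality for a Given Number of Rounds

**Theorem 1** [Universality]. Assume (A₂). Let $\Pi$ be the transcript of any $(R,C)$-protocol, and run PSaM$(R,T)$ on the same data. From $W_R$ and fresh randomness one can generate a transcript $\Pi'$ such that

$$d\big\{(Z,W_R,\Pi),\,(Z,W_R,\Pi')\big\}\le16R\sqrt{C/T}.\tag{3}$$

Suppose that (A₁) holds and $E|S|\le k$. The choice $T=\lceil256R^2C/\eta^2\rceil$ makes this distance at most $\eta$, and PSaM then broadcasts at most $128kR^3C/\eta^2$ predictors on average.

The simulator draws synthetic blocks from $\mathcal L(X_m\mid V_{m,R})$ and runs the protocol on them. PSaM itself does not depend on the protocol, so the same record serves for all protocols with the given budget.

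The difficulty is that PSaM never sees the protocol's messages. Its draws in later rounds cannot respond to them. We must show that the resulting errors neither multiply across rounds nor grow with $K$.

*Proof.* Put $\epsilon_m=C_m\log2/T$ and $\epsilon=\sum_m\epsilon_m$.

**Step 1: Factorization.** Let $\omega$ be a list of messages for the first $s$ rounds. Set $\chi_m(\omega)=1$ if, in each of these rounds, machine $m$ would send its part of $\omega$ after seeing the earlier rounds of $\omega$. Otherwise set $\chi_m(\omega)=0$. This is a function of $(X_m,W_0)$, and it does not involve the other machines' messages in round $s$. We have

$$1\{\Pi_{\le s}=\omega\}=\prod_m\chi_m(\omega).\tag{4}$$

Using regular conditional laws of $X_m$, define

$$F_m^t(\omega)=E[\chi_m(\omega)\mid V_{m,t},Z_m],\qquad G_m^t(\omega)=E[\chi_m(\omega)\mid V_{m,t}].$$

Almost surely, $G_m^t(\omega)=0$ implies $F_m^t(\omega)=0$.

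By Lemma 2, $p^t=\prod_mF_m^t$ is the law of the transcript given $(W_t,Z)$. Next, generate independent synthetic blocks $\tilde X_m^t\sim\mathcal L(X_m\mid V_{m,t})$ from $W_t$ with fresh randomness. The protocol run on these blocks has transcript law $\tilde p^t=\prod_mG_m^t$, which depends only on $W_t$.

For a history $\omega$ of length $s-1$, let $f^t_{m,s}(\cdot\mid\omega)$ be the law of machine $m$'s next message when $X_m$ follows $\mathcal L(X_m\mid V_{m,t},Z_m)$ conditioned on $\chi_m(\omega)=1$. Define $g^t_{m,s}$ in the same way from $\mathcal L(X_m\mid V_{m,t})$. Put

$$r_m^t=\frac{F_m^t(\Pi_{\le t})}{G_m^t(\Pi_{\le t})},\qquad \kappa_m^t=\sum_{s\le t}\mathrm{KL}\big\{f^t_{m,s}(\cdot\mid\Pi_{<s})\,\big\|\,g^t_{m,s}(\cdot\mid\Pi_{<s})\big\}.$$

Under both $p^t$ and $\tilde p^t$, the messages of one round are independent given the earlier rounds. Thus $r^t=\prod_mr_m^t$ and $\kappa^t=\sum_m\kappa_m^t$ are the quantities of Lemma 3 for the first $t$ rounds, conditionally on $(W_t,Z)$. Define

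$$\mathcal E_t=\{r^t\le2,\ \ r_m^t\ge1/2\text{ for all }m\},\qquad b_t=\Pr(\mathcal E_t^c).$$

The empty transcript gives $b_0=0$.

**Step 2: One real machine.** Fix $t<R$ and $m$, and put $U=(V_{m,t+1},Z,X_m)$. Both $r_m^{t+1}$ and $\kappa_m^{t+1}$ are functions of $(U,\Pi_{\le t})$. Indeed, the only message of round $t+1$ that can enter them is machine $m$'s own, and $(U,\Pi_{\le t})$ determines it.

Consider a hybrid experiment. It keeps the real $U$, but runs the protocol on $X_m$ and the synthetic blocks $\tilde X=(\tilde X_l^t)_{l\ne m}$. Write $E_m$ and $\Pr_m$ when functions of $(U,\Pi_{\le t})$ are evaluated on this hybrid transcript.

Given $(W_t,\tilde X)$, the list $M$ of machine $m$'s first $t+1$ messages is a function of $X_m$ with at most $2^{C_m}$ values. Each value $a$ determines a transcript $\omega(a)$, and $M=a$ exactly when $\chi_m\{\omega(a)\}=1$. The blocks $\tilde X$ are independent of $U$ given $W_t$. Consequently,

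$$\Pr\nolimits_m(M=a\mid V_{m,t+1},\tilde X,Z_m)=F_m^{t+1}\{\omega(a)\},$$

$$\Pr\nolimits_m(M=a\mid V_{m,t+1},\tilde X)=G_m^{t+1}\{\omega(a)\}.$$

Conditioning on $\tilde X$ does not change the local posterior from which $D_{m,t+1}$ is drawn. The chain rule and Lemma 1, applied given $(W_t,\tilde X)$, yield

$$E_m\kappa_m^{t+1}=E_m\log r_m^{t+1}=I(M;Z_m\mid V_{m,t+1},\tilde X)\le\epsilon_m.\tag{5}$$

Also $E_m[1/r_m^{t+1}]\le1$, so $E_m\varphi(r_m^{t+1})\le\epsilon_m$. Hence

$$\Pr\nolimits_m(r_m^{t+1}<1/2)\le\epsilon_m/0.3.\tag{6}$$

**Step 3: Return to the real experiment.** Given $U$, the probability that the first $t$ rounds equal $\omega$ is

$$\chi_m(\omega)\prod_{l\ne m}F_l^t(\omega)$$

in the real experiment, by Lemma 2. In the hybrid experiment it is the same expression with $G_l^t$ in place of $F_l^t$. On $\mathcal E_t$, the ratio of the two is $r^t/r_m^t\le4$. Therefore, for every nonnegative function $\Phi$ of $(U,\Pi_{\le t})$,

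$$E[\Phi;\mathcal E_t]\le4E_m\Phi.$$

The event $\mathcal E_t$ is the same for all machines. Summing (5) and (6) over $m$ gives

$$E[\kappa^{t+1};\mathcal E_t]\le4\epsilon,\qquad \Pr\big(\mathcal E_t,\ \min_mr_m^{t+1}<1/2\big)\le14\epsilon.\tag{7}$$

**Step 4: Recursion.** For $h>0$, (7) gives $\Pr(\mathcal E_t,\kappa^{t+1}>h)\le4\epsilon/h$. Lemma 3, applied given $(W_{t+1},Z)$, gives

$$\Pr(r^{t+1}>2,\ \kappa^{t+1}\le h)\le6E\min(\kappa^{t+1},h)\le6(4\epsilon+hb_t).$$

Together with (7), these bounds imply

$$b_{t+1}\le b_t+14\epsilon+4\epsilon/h+24\epsilon+6hb_t.$$

Take $h=1/(6R)$. Then $b_{t+1}\le(1+1/R)b_t+62R\epsilon$. For all $t\le R$, it follows that

$$b_t\le62(e-1)R^2\epsilon\le107R^2\epsilon.$$

**Step 5: Conclusion.** Generate $\Pi'$ from $\tilde p^R$. The distance in (3) equals $E\,d(p^R,\tilde p^R)$. By (7),

$$u:=E\min(\kappa^R,1)\le b_{R-1}+4\epsilon\le111R^2\epsilon.$$

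Since $u\le1$, Lemma 3 and Jensen's inequality bound the distance by

$$u+\sqrt{u/2}\le1.71\sqrt u\le16R\sqrt{C/T}.$$

The number of predictors follows from (2). $\square$

**Corollary 1** [Bayes optimality]. Assume (A₂). For any loss with values in $[0,1]$, the Bayes risk based on $W_R$ exceeds the prior-averaged risk of any $(R,C)$-protocol by at most $16R\sqrt{C/T}$.

In particular, consider a sequence of problems in which some $(R,C)$-protocol recovers $S$ with probability tending to one. If $T/(R^2C)\to\infty$, the maximum a posteriori model given $W_R$ does the same.

*Proof.* The protocol's decision applied to $(W_0,\Pi')$ is a randomized rule based on $W_R$. By (3), its risk is within $16R\sqrt{C/T}$ of the protocol's risk. The Bayes risk is no larger. $\square$

The comparison can also be made at every parameter value.

**Corollary 2** [Frequentist version]. Let $\theta$ range over a finite set $\Theta$, with $|S|\le k$ throughout and $k\ge1$. Suppose that the blocks are independent with fixed known laws, and that $y$ depends on $X$ only through $X_S$. Fix an $(R,C)$-protocol and put $\eta=16R\sqrt{C/T}$.

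There is a random choice among finitely many priors, and a decision based on the resulting PSaM$(R,T)$ record, with the following properties at every $\theta\in\Theta$:

- For every loss with values in $[0,1]$, the risk is at most the protocol's risk plus $3\eta$.
- The expected number of predictors broadcast is at most $3kRT/2$.

*Proof.* For a prior $\nu$ of full support, run PSaM and the simulator of Theorem 1. Let $d_\theta(\nu)$ be the distance between $(W_0,\Pi)$ and $(W_0,\Pi')$ under $\theta$. Let $N_\theta(\nu)$ be the expected number of predictors broadcast under $\theta$. Define a nonnegative vector $v(\nu)\in\mathbb R^\Theta$ by

$$v_\theta(\nu)=\frac{d_\theta(\nu)}{\eta}+\frac{N_\theta(\nu)}{kRT/2}.$$

Since $Z$ includes $\theta$, (2) and (3) give $\nu\cdot v(\nu)\le2$.

Suppose that no convex combination of these vectors has all coordinates below 3. By the separating hyperplane theorem, some probability vector $\mu$ satisfies $\mu\cdot v(\nu)\ge3$ for all $\nu$. Take $\nu=0.9\mu+0.1\mu_0$, with $\mu_0$ uniform. Then $2\ge\nu\cdot v(\nu)\ge2.7$, a contradiction.

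So such a combination exists. Choose the prior with its weights and apply the protocol's decision to $\Pi'$. Convexity of total variation gives the first claim, and linearity of expectation gives the second. $\square$

## 7. Optimality for Unrestricted Interaction

In a **blackboard protocol**, bits are written one at a time, and the next speaker is determined by $W_0$ and the bits already written. Only the total length is bounded, by $C$. For discrete data, the number of PSaM rounds needed to imitate such a protocol does not grow with $C$.

**Theorem 2** [Unrestricted interaction]. Assume (A₂). Suppose that $(Z_1,\dots,Z_K)$ is discrete, with entropy at most $H_0$ given $y$. For every blackboard protocol with at most $C$ bits, one can generate $\Pi'$ from the record of PSaM$(R,T)$ so that

$$d\big\{(Z,W_0,\Pi),\,(Z,W_0,\Pi')\big\}\le K\sqrt{\frac12\Big(\frac{H_0}R+\frac CT\Big)}.$$

*Proof.* The factorization (4) holds for complete blackboard transcripts, with $\chi_m$ checking the bits written by machine $m$. Fix $t<R$, and now put

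$$F_m=E[\chi_m\mid W_t,Z_m],\qquad G_m=E[\chi_m\mid W_t].$$

Consider the transcript laws

$$p=\prod_mF_m,\qquad\tilde p=\prod_mG_m,\qquad p_m=F_m\prod_{l\ne m}G_l.$$

By Lemma 2, $p$ is the real law given $(W_t,Z)$. The law $\tilde p$ can be sampled from $W_t$.

For nonnegative numbers $a_m$, we have $(1-\prod_m a_m)_+\le\sum_m(1-a_m)_+$. Take $a_m=F_m/G_m$ and integrate against $\tilde p$. This gives

$$d(p,\tilde p)\le\sum_md(p_m,\tilde p).\tag{8}$$

Let $\Pi^{(m)}$ be the transcript obtained from the real $X_m$ and independent synthetic blocks $\tilde X_l\sim\mathcal L(X_l\mid W_t)$, $l\ne m$. Its law is $p_m$ given $(W_t,Z)$, and $\tilde p$ given $W_t$. The synthetic blocks $\tilde X$ are independent of all real variables given $W_t$. The chain rule and Lemma 1 therefore give

$$
\begin{aligned}
I(\Pi^{(m)};Z_m\mid W_t)&\le I(V_{m,t+1};Z_m\mid W_t)+I(\Pi^{(m)};Z_m\mid V_{m,t+1},\tilde X)\\
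&\le I(W_{t+1};Z_1,\dots,Z_K\mid W_t)+C/T.
\end{aligned}
$$

The information terms on the last line sum over $t<R$ to at most $H_0$. Choose $t$ for which the term is at most $H_0/R$, and draw $\Pi'$ from $\tilde p$. Pinsker's inequality and (8) finish the proof. $\square$

## 8. Variable Screening by Marginal Inclusion Probabilities

We now return to the statistic used in SaM. For a predictor $i$ in block $m$, let $\pi_i=\Pr(i\in S\mid X_m,y)$, and put

$$Q=\sum_{i\in S}\pi_i.$$

Suppose that $|S|\le k$. Forwarding every predictor with $\pi_i\ge1/(kT)$ forwards at most $k^2T$ predictors on average, by Markov's inequality. It retains a true predictor whenever $Q\ge1/T$. Under the following condition there is a converse for all protocols.

**(B₁)** All $P$ columns are independent, and $|S|\le k$. Given $(S,X_S)$, the response has a density with respect to a fixed measure. Finally, $\Pr(i\in S\mid y)\le\lambda$ for all $i$.

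If the model is symmetric in the predictors, one may take $\lambda=k/P$.

**Theorem 3** [Screening limit]. Assume (A₁) and (B₁). Let a blackboard protocol with at most $C\ge1$ bits output a list $\hat S$ of at most $\ell$ predictors. For every integer $T\ge1$,

$$\Pr(\hat S\cap S\ne\emptyset)\le\ell\lambda+K\sqrt{2C/T}+2k\,E\min(1,TQ)+2KTk\lambda.$$

In particular, suppose that $k$ and $K$ are bounded, $(C+\ell)\lambda\to0$, and $CQ\to0$ in probability. Then the list contains no true predictor with probability tending to one.

*Proof.* We use (8) with $t=0$, whose proof did not need discreteness. Fix $m$. Form $X_m'$ from $X_m$ by replacing the columns in $S_m$ with fresh draws from their marginal laws. Then $X_m'$ is independent of $(W_0,Z)$.

The local posterior gives a subset $s$ a weight proportional to $\Pr(S_m=s)$ times the density of $y$ given $(S_m=s,X_s)$. Apply the same formula to $X_m'$, using the empty model if it cannot be normalized. The two sets of weights agree on all $s$ disjoint from $S$.

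A draw based on $X_m$ meets $S$ with probability at most $Q_m=\sum_{i\in S_m}\pi_i$. A draw based on $X_m'$ is independent of $S$ given $y$. It therefore meets $S$ with overall probability at most $k\lambda$.

Conditioned on avoiding $S$, the two draws have the same law and carry the same columns. The two batches can thus be coupled to agree except with probability

$$\delta_m\le E\min(1,TQ_m)+Tk\lambda.$$

The batch based on $X_m'$ is independent of $Z$ given $W_0$.

By Lemma 1 and Pinsker's inequality, $\Pi^{(m)}$ can be replaced by a transcript generated from $V_{m,1}$ alone. This changes its joint law with $(W_0,Z_m)$ by at most $\sqrt{C/(2T)}$. Replacing the batch by the one based on $X_m'$ costs a further $\delta_m$, and the resulting transcript is independent of $Z_m$ given $W_0$.

A pair within $\delta$ of a conditionally independent pair is within $2\delta$ of the product of its own conditional marginals, when the law of $(W_0,Z_m)$ is unchanged. Hence

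$$E\,d(p_m,\tilde p)\le2\big\{\sqrt{C/(2T)}+\delta_m\big\}.$$

At most $k$ of the $Q_m$ are nonzero, so $\sum_m\min(1,TQ_m)\le k\min(1,TQ)$. Under $\tilde p$, the list is independent of $S$ given $W_0$ and meets it with probability at most $\ell\lambda$. Now (8) gives the inequality.

For the last claim, let $T/C\to\infty$ slowly enough that $T\lambda\to0$ and $TQ\to0$ in probability. $\square$

## 9. Examples

In both examples the entries are binary, and $\oplus$ denotes addition modulo 2.

### Example I: Thresholding is not universal

Machine 1 holds $N$ copies of one uniform vector $v\in\{0,1\}^n$. Machine 2 independently holds $N$ independent uniform columns. One predictor is chosen uniformly from each block, and $y=v\oplus x_J$. The goal is to find $J$. Condition (A₁) holds.

All local inclusion probabilities equal $1/N$. A threshold rule therefore forwards a whole block or nothing. If it forwards nothing, later rounds face the same posteriors.

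One draw from machine 1 reveals $v$. In the next round, one draw from machine 2 equals $J$ with probability at least $1-N2^{-n}$.

### Example II: Independence of the blocks cannot be dropped

Let $A$ be a uniform binary $N\times N$ matrix, and let $\Gamma$ be an independent uniform permutation matrix. Machine 1 holds $A$, and machine 2 holds $B=A\oplus\Gamma$. The true model consists of column $J$ of each block, where $J$ is independent and uniform. The response is $y=A_J\oplus B_J=\Gamma_J$.

The response has a single 1, say in row $a$. Each machine sends the $\oplus$-sum of the binary labels of its columns that have a 1 in row $a$. The two messages add up to the label of $J$. So one round and $2\lceil\log_2N\rceil$ bits suffice.

Now let the machines broadcast local posterior draws of their own true column. Let $L_t$ be the set of labels drawn in the first $t$ rounds. We claim that each local posterior of $J$ is constant outside $L_t$, and depends on the machine's block only through the columns in $L_t$.

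This is clear for $t=0$. If it holds before round $t$, the probability of the broadcasts in $W_t$ given the data is a function $\psi(W_t,A_{L_t},\Gamma_{L_t})$. Hence

$$\Pr(J=j\mid A,W_t)\ \propto\ \sum_{\Gamma:\,\Gamma_j=y}\psi(W_t,A_{L_t},\Gamma_{L_t}).$$

This sum is the same for all $j\notin L_t$. The argument for $B$ is identical, which proves the claim.

The same formula shows that, until $J$ is drawn, it is uniform outside $L_t$ given $(W_t,A_{L_t},\Gamma_{L_t})$. At most $2RT$ labels are drawn. If $2RT<N$, any decision based on the record is correct with probability at most

$$\frac{2RT+1}{N-2RT}.$$

Thus $RT$ must be of order $N$, although $O(\log N)$ bits suffice for another protocol.

## 10. Communication Complexity Analysis

Assume (A₁) and $|S|\le k$. Suppose that each column is stored in $b$ bits, and let $0<\eta<1$.

- A broadcast predictor can be coded by a flag, its draw number, its label and its column. This takes at most $b+\log_2(PT)+3$ bits. Each machine needs one more bit per round to end its message.
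- By Theorem 1, PSaM matches every $(R,C)$-protocol within $\eta$, in the same number of rounds, at an expected cost of
$$O\big\{C\,kR^3\eta^{-2}(b+\log PT)\big\}+KR\quad\text{bits}.$$
- Suppose that $k,b,R$ and $1/\eta$ are $P^{o(1)}$, and that $K\le C=P^\alpha$ for a fixed $\alpha>0$. This cost is $P^{\alpha+o(1)}$, so PSaM attains every communication exponent that such protocols attain.
- In Theorem 2 one may take $H_0=k(b+\log_2P+1)$. With $R=\lceil K^2H_0/\eta^2\rceil$ and $T=\lceil K^2C/\eta^2\rceil$, PSaM matches every $C$-bit blackboard protocol within $\eta$. It broadcasts $O(kK^4H_0C/\eta^4)$ predictors on average, which is again linear in $C$.

## 11. Discussion

- **Universality.** For independent blocks, local posterior sampling is nearly optimal for each prior, likelihood and design law. The comparison loses nothing in sample size.
- **Lower bounds.** If the Bayes error of PSaM$(R,T)$ is $e$, then every $(R,C)$-protocol has error at least $e-16R\sqrt{C/T}$. An impossibility proof for all these protocols reduces to the study of one procedure.
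- **Bayesian and frequentist methods.** In the setting of Corollary 2, a mixture of Bayesian split-and-merge procedures nearly matches any protocol at every parameter value.
- **Limitations.** The model must be known and the local draws must be exact. These draws may be expensive, especially after the first round. Dependence between blocks is covered only when the shared variables are included in the draws, which adds to their length. We do not know whether the factor $R^3$ is necessary.
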